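# ON THE SECOND TERM OF THE OPTIMAL RETURN IN DYNAMIC PROGRAMMING WITH NO DISCOUNTING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Veinott's paper [12] on 1-optimal policies contains two expansions for the return of a stationary policy $f^\infty$ when states and actions are finite in number. The discounted return is $x(f)/(1-\beta)+y(f)+o(1)$, as Blackwell [2] had shown. The mean of the total returns over $1,2,\cdots,N$ periods is $\frac12(N+1)x(f)+y(f)+o(1)$. Both the gain $x(f)$ and the constant $y(f)$ are common to the two formulas, and Veinott's comparison of the corresponding optimality criteria rests on this fact. We ask whether the agreement survives when each return is maximized over all policies and the states and actions are arbitrary.

For the leading terms the answer is known. Lehrer and Sorin [8] proved that the normalized discounted and $N$-period optimal returns converge uniformly together, and to the same limit. Their theorem has been extended to other weightings of the periods [11], [14] and to games [7], [13]. The results known to us about later terms require special structure. Hordijk and Tijms [6] treat finite problems whose optimal gain is the same in all states. Mair et al. [10] study Cesàro means of total costs for deterministic systems with optimal periodic operation. Bewley and Kohlberg [1] use the algebraic structure of a finite stochastic game to expand its $N$-period value to within $O(\log N)$.

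We show that the agreement fails at the second term, and we find what replaces it. In a problem with two states and an interval of actions the discounted constant is $\frac14$, while Veinott's is $\frac12$. In general, suppose incomes are bounded and all limits are uniform in the initial state. Then the maximum of Veinott's mean return has the expansion $\frac12(N+1)x+y+o(1)$ if and only if the optimal discounted return has the expansion $\frac12x/(1-\beta)+y+o(1)$ *after the income in each state $s$ has been reduced by half of the gain $x(s)$.* This tax leaves the constant unchanged in a finite problem, and also when the gain does not depend on the state.

Our main result (Theorem 1) gives the corresponding equivalence for Cesàro means of any order $k\ge0$ and for a second term that varies regularly with index $\gamma$, provided $0\le\gamma\le1$ and $k+\gamma>0$. The rate of tax is $(1-\gamma)/(k+1)$. The Lehrer–Sorin theorem is the case $k=0$, $\gamma=1$, in which the tax vanishes. The proof also shows that a remainder of order $N^{-\alpha}$, $0<\alpha<1$, passes through their theorem without loss in either direction, and it produces policies that nearly attain the second term.

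The device of comparing the two returns over blocks of about $\epsilon N$ periods is taken from Ziliotto [13]. His estimates control errors relative to the leading term. To reach the second term we use the convexity of the optimality operator, and we show by example that convexity cannot be omitted.

**2. Review and extension of Veinott's expansions.** Let $S$ be any set of states. In state $s$ an action $a$ is chosen from a nonempty set $A_s$, an income $i(s,a)$ is received, and the next state is drawn from $q(\cdot\mid s,a)$. We assume throughout that $i$ is bounded. To avoid questions of measurability we take each $q(\cdot\mid s,a)$ to be a finitely additive probability on all subsets of $S$, for example a discrete distribution.

Let $B$ be the space of bounded real functions on $S$ with the supremum norm. We write $\sup u$ for $\sup_s u(s)$ and identify numbers with constant functions. Limits and remainders in $B$ are understood in norm unless the contrary is stated.

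A decision rule $f$ selects an action in each state. It determines an income $r(f)\in B$ and a transition operator $Q(f)$ on $B$. For a policy $\pi=(f_1,f_2,\cdots)$ put $Q_0(\pi)=I$, $Q_n(\pi)=Q(f_1)\cdots Q(f_n)$, and

$$V_\beta(\pi)=\sum_{j=0}^\infty\beta^jQ_j(\pi)r(f_{j+1}),\qquad V^n(\pi)=\sum_{j=0}^{n-1}Q_j(\pi)r(f_{j+1}).$$

Let $U(\beta)=\sup_\pi V_\beta(\pi)$. The optimality operator $Tu=\sup_f[r(f)+Q(f)u]$ has the following properties:

(i) $u\le v$ implies $Tu\le Tv$;

(ii) $T(u+c)=Tu+c$ for every constant $c$;

(iii) $T(\sigma u+(1-\sigma)v)\le\sigma Tu+(1-\sigma)Tv$ for $0\le\sigma\le1$.

From (i) and (ii),

$$\sup(Tu-Tv)\le\sup(u-v).\tag{1}$$

Fix a real number $k\ge0$. The Cesàro mean of order $k$ of $V^1(\pi),\cdots,V^N(\pi)$ is

$$M_N(\pi)=\sum_{j=0}^{N-1}\Big(\prod_{l=1}^j\frac{N-l}{N-l+k}\Big)Q_j(\pi)r(f_{j+1}).$$

Thus $M_N(\pi)=V^N(\pi)$ if $k=0$, and $M_N(\pi)$ is Veinott's mean $N^{-1}\sum_{n=1}^NV^n(\pi)$ if $k=1$. The weights add up to $L_N=(N+k)/(k+1)$. By backward induction the optimal return $W_N=\sup_\pi M_N(\pi)$ satisfies

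$$W_1=T0,\qquad W_{n+1}=T\Big(\frac n{n+k}W_n\Big).\tag{2}$$

Now fix $x\in B$. For $\theta<1$ let $U_\theta(\beta)$ be the optimal discounted return when the income $i(s,a)$ is replaced by $i(s,a)-\theta x(s)$. It is the unique solution in $B$ of

$$U_\theta(\beta)=T(\beta U_\theta(\beta))-\theta x,\tag{3}$$

and $U_0(\beta)=U(\beta)$. The remainder $u_\theta(\beta)=U_\theta(\beta)-(1-\theta)x/(1-\beta)$ is then the unique solution of

$$u=\sup_f\Big\{r(f)-x+\beta Q(f)u-\frac{(1-\theta)\beta}{1-\beta}[x-Q(f)x]\Big\}.\tag{4}$$

Equation (4) shows what the tax does. It lowers the price of a loss of gain without changing the discount rate. To see why this is needed, think of both criteria as expected returns up to a random time. For a geometric time, the chance of stopping multiplied by the expected remaining life is about 1. For a uniformly distributed time it is about $\frac12$.

EXAMPLE 1. *A problem in which the two constants differ.* There are two states 1, 2. In state 1 any $a\in[0,1]$ may be chosen. The income is $a$, and the system moves to state 2 with probability $a^2$ and otherwise stays. State 2 is absorbing with income $-1$. Let $x=(0,-1)$ and $g(z)=\max_a(a-a^2z)$, so that $g(z)=1/(4z)$ for $z\ge\frac12$. All remainders vanish in state 2. In state 1 the remainder $u$ is nonnegative and (4) reads

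$$(1-\beta)u=g\big(\beta u+(1-\theta)\beta/(1-\beta)\big).\tag{5}$$

Hence $u\to1/[4(1-\theta)]$ as $\beta\nearrow1$. In particular $U(\beta)(1)\to\frac14$.

Write $w_n=W_n(1)$, so that $w_1=1$ and $w_n\ge0$. If $k=1$, (2) gives

$$(n+1)w_{n+1}=nw_n+\frac{n+1}{2n+4nw_n/(n+1)}.$$

The last term is at most 1, so $w_n\le1$. That term therefore tends to $\frac12$, and so does $w_n$. Thus $\theta=\frac12$ is the only rate that reproduces Veinott's constant. If $k=0$, then $w_{n+1}=w_n+1/[4(n+w_n)]$, and $w_n\sim\frac14\log n$.

We next put (2) and (3) into a common form. For $t>0$ define

$$T_tu=T\Big(u+\frac t{k+1}x\Big)-\Big(1+\frac t{k+1}\Big)x .$$

Each $T_t$ satisfies (1). By (iii), $T_tu$ is *jointly convex in $(t,u)$*.

LEMMA 1. *Let $h_n=n(W_n-L_nx)/(n+k)$. For $\nu,t>0$ let $v_t^\nu=\beta u_\theta(\beta)$, where $\theta=1-\nu/(k+1)$ and $\beta=t/(t+\nu)$. Then*

$$\Big(1+\frac k{n+1}\Big)h_{n+1}=T_nh_n,\qquad\Big(1+\frac\nu t\Big)v_t^\nu=T_tv_t^\nu.\tag{6}$$

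*Moreover, for $\nu,\nu'>0$,*

$$\nu\sup(v_t^\nu-v_t^{\nu'})\le\sup[(\nu'-\nu)v_t^{\nu'}],\qquad \nu\|v_t^\nu-v_t^{\nu'}\|\le|\nu'-\nu|\,\|v_t^{\nu'}\|.\tag{7}$$

PROOF. We have $nW_n/(n+k)=h_n+nx/(k+1)$ and $L_{n+1}=1+n/(k+1)$, so the first equation in (6) is (2). Likewise

$$\beta U_\theta(\beta)=v_t^\nu+\frac t{k+1}x,\qquad U_\theta(\beta)+\theta x=\Big(1+\frac\nu t\Big)v_t^\nu+\Big(1+\frac t{k+1}\Big)x,$$

so the second is (3). By subtraction,

$$\Big(1+\frac\nu t\Big)(v_t^\nu-v_t^{\nu'})=T_tv_t^\nu-T_tv_t^{\nu'}+\frac{\nu'-\nu}t\,v_t^{\nu'} .$$

Applying (1) to this identity and to its negative gives (7).

**3. Finding the second term.** Let $\varphi$ be a positive function on $(0,\infty)$ that varies regularly with index $\gamma$. By this we mean that $\varphi(\tau t)/\varphi(t)\to\tau^\gamma$ as $t\to\infty$, uniformly for $\tau$ in compact subsets of $(0,\infty)$. Examples are $1$, $\log(1+t)$ and $t^\gamma$. Throughout this section we suppose

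$$0\le\gamma\le1,\qquad\mu=k+\gamma>0,\qquad\theta=\frac{1-\gamma}{k+1},\tag{8}$$

and we write $v_t$ for $v_t^\mu$. Note that $\theta=1-\mu/(k+1)$, in accordance with Lemma 1. Fix $y\in B$ and let

$$\Delta_h=\limsup_{n\to\infty}\|h_n/\varphi(n)-y\|,\qquad\Delta_v=\limsup_{t\to\infty}\|v_t/\varphi(t)-y\|.$$

We shall bound each of these quantities in terms of the other.

The letters $C$ and $c$ denote positive constants that depend only on $k$ and $\gamma$ and may change from line to line. In the next two proofs $O(\xi)$ denotes an element of $B$ of norm at most $C\xi$. The numbers $\epsilon\in(0,\frac16]$ and $\delta>\epsilon^2\|y\|$ are held fixed, and estimates are asserted for all sufficiently large values of the time parameter. We put $\eta=\delta/\epsilon$, so that $\delta\le\eta$ and $\epsilon\|y\|\le\eta$.

Let $\ell_t(\tau)=[1+\gamma(\tau-t)/t]\,y$. Regular variation and Taylor's formula give, for large $t$ and $|\tau-t|\le3\epsilon t$,

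$$\varphi(\tau)\le2\varphi(t),\qquad\varphi(\tau)y=\varphi(t)[\ell_t(\tau)+O(\delta)],\qquad\ell_t(\tau)=y+O(\eta).\tag{9}$$

The first lemma bounds $h_n$ above by interpolating between two discounted solutions, and below by extrapolating from two of them.

LEMMA 2. *If $\delta>\Delta_v+\epsilon^2\|y\|$, then $\Delta_h\le C\delta/\epsilon$.*

PROOF. Let $p$ be a large integer and let $m=\lfloor\epsilon p\rfloor$. By (9) and the hypothesis,

$$v_\tau=\varphi(p)[\ell_p(\tau)+O(\delta)],\qquad|\tau-p|\le m.\tag{10}$$

Choose a sign $\pm$ and put $p'=p\pm m$. For $p\le n\le p+m$ let

$$\sigma_n=\frac{n-p}{p'-p},\qquad z_n=(1-\sigma_n)v_p+\sigma_nv_{p'}.$$

The three points $(p,v_p)$, $(p',v_{p'})$, $(n,z_n)$ are collinear. With the upper sign the third lies between the other two, and with the lower sign the first does. Hence by joint convexity

$$\pm\{T_nz_n-(1-\sigma_n)T_pv_p-\sigma_nT_{p'}v_{p'}\}\le0.\tag{11}$$

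Since $|\sigma_n|\le1$, we have from (6), (9) and (10) that

$$(1-\sigma_n)T_pv_p+\sigma_nT_{p'}v_{p'}=z_n+\mu\Big[(1-\sigma_n)\frac{v_p}p+\sigma_n\frac{v_{p'}}{p'}\Big]=z_n+\frac{\varphi(p)}p[\mu y+O(\eta)].$$

Also $z_n=\varphi(p)[\ell_p(n)+O(\delta)]$. Since $m\ge\epsilon p/2$, we have for $p\le n<p+m$

$$z_{n+1}-z_n=\frac{v_{p'}-v_p}{p'-p}=\frac{\varphi(p)}p[\gamma y+O(\eta)],\qquad\frac k{n+1}z_{n+1}=\frac{\varphi(p)}p[ky+O(\eta)].$$

Because $\mu=k+\gamma$, the terms in $y$ cancel and (11) yields

$$\pm\Big\{T_nz_n-\Big(1+\frac k{n+1}\Big)z_{n+1}\Big\}\le C\eta\frac{\varphi(p)}p.$$

Let $D_n=\max\{0,\sup[\pm(h_n-z_n)]\}$. The last inequality, with (1) and (6), gives

$$\Big(1+\frac k{n+1}\Big)D_{n+1}\le D_n+C\eta\frac{\varphi(p)}p .$$

There are at most $\epsilon p$ steps in the block, so the errors add up to at most $C\delta\varphi(p)$. Moreover $z_n=\varphi(n)y+\varphi(p)O(\delta)$ by (9). Thus the numbers $e_n=\max\{0,\sup[\pm(h_n/\varphi(n)-y)]\}$ satisfy

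$$e_n\le\rho(p,n)e_p+C\delta,\qquad\rho(p,n)=\frac{\varphi(p)}{\varphi(n)}\prod_{j=p+1}^n\Big(1+\frac kj\Big)^{-1},\qquad p\le n\le p+m.\tag{12}$$

As $p\to\infty$, $\rho(p,n)-(p/n)^\mu\to0$ uniformly on the block. Hence for large $p$ we have $\rho(p,n)\le2$ and $\rho(p,p+m)\le1-c\epsilon$.

Now choose an integer $p_0\ge1/\epsilon$ and let $p_{j+1}=p_j+\lfloor\epsilon p_j\rfloor$. By (12), $e_{p_{j+1}}\le(1-c\epsilon)e_{p_j}+C\delta$ for large $j$, so $\limsup_je_{p_j}\le C\delta/\epsilon$. A second use of (12) gives $\limsup_ne_n\le C\delta/\epsilon$. This holds for each sign, which completes the proof.

For the converse we average $h_n$ over a block. The average bounds $v_t$ from above. To obtain a lower bound we mix $v_t$ in equal parts with an average whose time parameter moves at twice the normal speed.

LEMMA 3. *If $\delta>\Delta_h+\epsilon^2\|y\|$, then $\Delta_v\le C\delta/\epsilon$.*

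PROOF. Let $t$ be large, $m=\lfloor\epsilon t\rfloor$ and $\lambda=\mu/t$. By (9) and the hypothesis,

$$h_n=\varphi(t)[\ell_t(n)+O(\delta)],\qquad|n-t|\le3\epsilon t.\tag{13}$$

When $n$ and $n+1$ are in this range, (6) gives

$$T_nh_n=h_{n+1}+\frac{\varphi(t)}t[ky+O(\eta)].\tag{14}$$

For real $\tau$ with $|\tau-t|\le2\epsilon t+4$ define

$$\bar h_\tau=\frac1m\int_{\tau-(m-1)/2}^{\tau+(m+1)/2}h_{\lfloor\xi\rfloor}\,d\xi .$$

For large $t$ all the indices that occur, and their successors, lie in the range of (13). The function $\bar h_\tau$ is a finite convex combination of the $h_n$. The same combination of the indices $n$ equals $\tau$, because the interval of integration has integer length and midpoint $\tau+\frac12$. Also $\bar h_{\tau+1}-\bar h_\tau$ is a convex combination of at most two quotients $(h_{n+m}-h_n)/m$. Since $\ell_t$ is affine, (13) gives

$$\bar h_\tau=\varphi(t)[\ell_t(\tau)+O(\delta)],\qquad\bar h_{\tau+1}-\bar h_\tau=\frac{\varphi(t)}t[\gamma y+O(\eta)].\tag{15}$$

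By joint convexity, (14) and (15), we have for $|\tau-t|\le2\epsilon t+2$

$$T_\tau\bar h_\tau\le\bar h_{\tau+1}+\frac{\varphi(t)}t[ky+C\eta]\le(1+\lambda)\bar h_\tau+C\eta\frac{\varphi(t)}t.\tag{16}$$

Take $\tau=t$ in (16) and subtract from $T_tv_t=(1+\lambda)v_t$. By (1), $\lambda\sup(v_t-\bar h_t)\le C\eta\varphi(t)/t$. Hence

$$\sup[v_t-\varphi(t)y]\le C\eta\varphi(t).\tag{17}$$

It remains to bound $D=\frac12\sup[\varphi(t)y-v_t]$. For $\lfloor t\rfloor-m\le n\le\lfloor t\rfloor$ put

$$z_n=\tfrac12(\bar h_{2n-t}+v_t),\qquad d_n=h_n-z_n.$$

Since $n$ is the midpoint of $2n-t$ and $t$, (13) and (15) give

$$d_n=\tfrac12[\varphi(t)y-v_t]+\varphi(t)O(\delta),\qquad z_{n+1}-z_n=\frac{\varphi(t)}t[\gamma y+O(\eta)].\tag{18}$$

For the same reason, joint convexity, (6) and (16) give

$$T_nz_n\le(1+\lambda)z_n+C\eta\frac{\varphi(t)}t.$$

Subtracting this from (14) and using (18) and $\mu=k+\gamma$, we get

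$$T_nh_n-T_nz_n\ge d_{n+1}+\lambda[\varphi(t)y-z_n]-C\eta\frac{\varphi(t)}t .$$

By (13) and (18), $\varphi(t)y-z_n=d_n+\varphi(t)O(\eta)=d_{n+1}+\varphi(t)O(\eta)$. It follows from (1) that

$$(1+\lambda)\sup d_{n+1}\le\sup d_n+C\eta\frac{\varphi(t)}t .$$

Iterate this inequality over the $m$ steps of the block. By (18), $\sup d_n$ is within $C\delta\varphi(t)$ of $D$ at both ends. Therefore

$$[1-(1+\lambda)^{-m}]\,D\le C\delta\varphi(t).$$

The factor in brackets tends to $1-e^{-\mu\epsilon}$, so it is eventually at least $c\epsilon$. Thus $D\le C\eta\varphi(t)$. Together with (17) this completes the proof.

We can now state the main result.

THEOREM 1. *Suppose incomes are bounded, $k\ge0$, and $\varphi$ varies regularly with index $\gamma$, where $0\le\gamma\le1$ and $k+\gamma>0$. Let $\theta=(1-\gamma)/(k+1)$. For any $x,y\in B$ the following are equivalent, the remainders being uniform in the state.*

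(a) *As $N\to\infty$,*
$$W_N=\frac{N+k}{k+1}\,x+\varphi(N)[y+o(1)].$$

(b) *As $\beta\nearrow1$, the optimal discounted return for the income $i(s,a)-\theta x(s)$ satisfies*
$$U_\theta(\beta)=\frac{1-\theta}{1-\beta}\,x+\varphi\Big(\frac{k+\gamma}{1-\beta}\Big)[y+o(1)].$$

PROOF. Statement (a) says that $\Delta_h=0$. If $\beta=t/(t+\mu)$, then $\mu/(1-\beta)=t+\mu$, and $\varphi(t+\mu)/\varphi(t)\to1$. Hence (b) says that $\Delta_v=0$. If either quantity vanishes, Lemma 2 or Lemma 3 with $\delta=\epsilon^2(1+\|y\|)$ bounds the other by $C\epsilon(1+\|y\|)$. Now let $\epsilon\to0$.

With $k=1$ and $\varphi=1$ the theorem answers the question of Section 1:

$$W_N=\frac{N+1}2x+y+o(1)\quad\text{if and only if}\quad U_{1/2}(\beta)=\frac x{2(1-\beta)}+y+o(1).\tag{19}$$

With $k=0$ and $\varphi(t)=t^\gamma$, $0<\gamma<1$, it concerns the ordinary $N$-period optimal return. This has the form $Nx+N^\gamma[y+o(1)]$ if and only if

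$$U_{1-\gamma}(\beta)=\frac\gamma{1-\beta}x+\Big(\frac\gamma{1-\beta}\Big)^\gamma[y+o(1)].$$

With $k=0$, $\varphi(t)=t$ and $x=0$ it is the theorem of Lehrer and Sorin. Uniformity cannot be dropped even in that case [8].

The tax can affect the coefficient of the second term, but not the order of the remainder in norm.

COROLLARY 1. *Under the hypotheses of Theorem 1, $\|W_N-L_Nx\|=O(\varphi(N))$ if and only if $\|U(\beta)-x/(1-\beta)\|=O(\varphi(1/(1-\beta)))$. The same is true with $o$ in place of $O$.*

PROOF. Take $y=0$ and $\epsilon=\frac16$ in Lemmas 2 and 3. Then $\Delta_h\le C\Delta_v$ and $\Delta_v\le C\Delta_h$. By (7), each of $\|v_t^\mu\|$ and $\|v_t^{k+1}\|$ is at most $C$ times the other. Finally $v_t^{k+1}=\beta u_0(\beta)$, where $1/(1-\beta)=1+t/(k+1)$. The assertion follows by regular variation.

In particular, let $k=0$ and $0<\alpha<1$. Then $\|W_N/N-x\|=O(N^{-\alpha})$ if and only if $\|(1-\beta)U(\beta)-x\|=O((1-\beta)^\alpha)$. Example 1 shows that this is false for $\alpha=1$, so the condition $k+\gamma>0$ is needed in the corollary. For Veinott's mean the corollary does apply to bounded remainders.

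The taxed problem also supplies good policies.

COROLLARY 2. *Suppose the equivalent conditions of Theorem 1 hold. Let $0<\epsilon\le\frac16$, let $p_0\ge1/\epsilon$ be an integer, and let $p_{j+1}=p_j+\lfloor\epsilon p_j\rfloor$. For $\beta=p_j/(p_j+k+\gamma)$ choose a decision rule $f^j$ with*

$$r(f^j)+\beta Q(f^j)U_\theta(\beta)\ge T(\beta U_\theta(\beta))-\epsilon\varphi(p_j)/p_j.$$

*Let $\pi_N$ use $f^j$ in period $N-n$ whenever $p_j\le n<p_{j+1}$, and a fixed arbitrary rule when $n<p_0$. Then*

$$\limsup_{N\to\infty}\|W_N-M_N(\pi_N)\|/\varphi(N)\le C\epsilon(1+\|y\|).$$

PROOF. Define $T_t^f$ as $T_t$ was defined, but from the operator $u\mapsto r(f)+Q(f)u$. Then $T_t^f$ satisfies (1), $T_t^fu$ is affine in $(t,u)$, and $T_t^fu\le T_tu$. The functions $\tilde h_n=n[M_n(\pi_n)-L_nx]/(n+k)$ satisfy the first equation in (6) with $T_n^{f^j}$ in place of $T_n$ for $p_j\le n<p_{j+1}$.

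In the proof of Lemma 2 take the lower sign, $p=p_j$, $f=f^j$ and $\delta=\epsilon^2(1+\|y\|)$. Since $-1\le\sigma_n\le0$,

$$T_n^fz_n=(1-\sigma_n)T_p^fv_p+\sigma_nT_{p'}^fv_{p'}\ge(1-\sigma_n)T_pv_p+\sigma_nT_{p'}v_{p'}-2\eta\frac{\varphi(p)}p .$$

This takes the place of (11), and the rest of that proof gives $\limsup_n\sup[y-\tilde h_n/\varphi(n)]\le C\eta$. Since $\tilde h_n\le h_n$ and $h_n/\varphi(n)\to y$, the result follows.

Theorem 1 and Corollary 1 used only (i)–(iii), (2) and (3). They therefore hold for any operator satisfying (i)–(iii) on a closed subspace of $B$ containing the constants. This includes measurable models in which $T$ preserves the bounded Borel functions or the bounded continuous functions. The theorem for leading terms in [13] does not require convexity. Ours does.

EXAMPLE 2. *An operator on $R^4$ satisfying* (i) *and* (ii) *for which* (19) *is false.* For $(b,l)\in R^2$ let $m=\max(l,4)$, let $\bar b$ be the point of $[-1,1]$ nearest $b$, and put

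$$G(b,l)=\Big(-\Big(1-\frac1m\Big)\bar b+\frac{\cos2\pi m}{10m},\ \ l+1\Big).$$

The first coordinate is continuous and piecewise smooth, and it lies in $[-1,1]$. The absolute values of its two partial derivatives add up to at most $1-1/m+\pi/(5m)+1.1/m^2\le1$. Thus $G$ is nonexpansive in the maximum norm. Let $J(b,l)=(b,-b,l,-l)$ and define, coordinatewise,

$$Tu=\inf_{z\in R^2}[JG(z)+\sup(u-Jz)].$$

Since $\sup Jz=\|z\|$, we have $TJ=JG$. Clearly $T$ satisfies (i) and (ii), and so it is finite everywhere. Take $k=1$ and $x=J(0,1)$.

The solution of (3) for $\theta=\frac12$ is $J(b,l)$, where $l=1/[2(1-\beta)]$ and, for $\beta$ near 1,

$$[1+\beta(1-1/m)]\,b=\frac{\cos2\pi m}{10m},\qquad m=\beta l.$$

Hence the right side of (19) holds with $y=0$. On the other hand $W_N=J(b_N,(N+1)/2)$, where for $N\ge9$

$$b_N=-\Big(1-\frac3N\Big)b_{N-1}+\frac{(-1)^{N-1}}{5(N-1)}.$$

It follows that $(-1)^{N-1}b_N\to\frac1{15}$, so the left side of (19) fails.

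**4. Comparison of the two constants.** In this section $k=1$. When the uniform limits exist we write

$$y_A=\lim_{\beta\nearrow1}[U(\beta)-x/(1-\beta)],\qquad y_C=\lim_{N\to\infty}[W_N-\tfrac12(N+1)x].$$

If either exists, Corollary 1 and (7) show that $u_0(\beta)$ and $u_{1/2}(\beta)$ are both bounded for $\beta$ near 1. In particular $x=\lim(1-\beta)U(\beta)$ is the optimal gain. Multiplying (4) by $1-\beta$ and letting $\beta\nearrow1$, we then get

$$Q(f)x\le x\qquad\text{for all }f.\tag{20}$$

THEOREM 2. (a) *If $y_A$ and $y_C$ both exist, then $y_A\le y_C\le y_A+\sup y_A$.*

(b) *Suppose there is a $\zeta>0$ such that, for every $f$, each component of $x-Q(f)x$ is either 0 or at least $\zeta$. If one of $y_A$, $y_C$ exists, then so does the other, and they are equal.*

PROOF. By (19), $y_C$ exists if and only if $u_{1/2}(\beta)$ converges, and it is then the limit. The right side of (4) is an order-preserving contraction in $u$, and by (20) it is nondecreasing in $\theta$. Hence $u_0(\beta)\le u_{1/2}(\beta)$, which gives $y_A\le y_C$. Next, (7) with $\nu=1$ and $\nu'=2$ gives $\sup(v_t^1-v_t^2)\le\sup v_t^2$. Since $v_t^1\to y_C$ and $v_t^2\to y_A$, part (a) follows.

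To prove part (b), let $\theta$ be 0 or $\frac12$. An action that loses gain contributes to the supremum in (4) at most a constant minus $\zeta\beta/[2(1-\beta)]$. For $\beta$ near 1 this is less than $-\|u_\theta(\beta)\|-1$, so all such actions may be deleted. The equation that remains does not involve $\theta$ and has a unique solution. Thus $u_0(\beta)=u_{1/2}(\beta)$ for $\beta$ near 1, which completes the proof.

The hypothesis of part (b) holds if the gain is constant, and by (20) it holds in every finite problem. This is why no tax appears in [6] or [12]. The upper bound in part (a) is attained in state 1 of Example 1.

EXAMPLE 3. *Different constants in a problem whose undiscounted optimality equations have a solution.* State 2 is absorbing with income $-1$, and state 3 is absorbing with income 0. In state 1 the action $a\in[0,\frac12]$ yields $a$. The system then moves to state 2 with probability $a^2$, moves to state 3 with probability $a$, and otherwise stays. With $x=(0,-1,0)$ and $w=(1,0,0)$ we have $T(w+tx)=w+(t+1)x$ for all $t\ge0$. In particular the $N$-period optimal return is $Nx+O(1)$.

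In state 1 the remainder $u$ lies in $[0,1]$, and for $\beta$ near 1 equation (4) becomes

$$4\beta u\,[(1-\beta)u+1-\theta]=(1-\beta u)^2 .$$

Thus $u$ tends to the unique root in $[0,1]$ of $4(1-\theta)u=(1-u)^2$. Taking $\theta=0$ and $\theta=\frac12$, and using (19), we find

$$y_A(1)=3-2\sqrt2,\qquad y_C(1)=2-\sqrt3 .$$

EXAMPLE 4. *Either constant may exist without the other.* In Example 1 allow only the actions $0,1,\frac12,\frac14,\cdots$. As $z\to\infty$, $zg(z)$ now has lower limit $\frac29$ and upper limit $\frac14$. The argument of $g$ in (5) tends continuously to infinity, so $u$ has lower limit $2/[9(1-\theta)]$ and upper limit $1/[4(1-\theta)]$. Add a state 3, and an action in state 1 that leads to it with certainty. Since stationary policies suffice under discounting, the new return in state 1 is the larger of $u$ and the return from taking the new action at once. In both of the following cases $x=(0,-1,0)$.

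First let the new action yield $\frac14$, and let state 3 be absorbing with income 0. The remainder in state 1 tends to $\frac14$ for $\theta=0$, and it oscillates between $\frac49$ and $\frac12$ for $\theta=\frac12$. By (19), $y_A$ exists and $y_C$ does not.

Next let the new action yield $-1$. In state 3 let the action $a\in[0,1]$ yield $2a$, with the system moving to state 2 with probability $a^2$ and otherwise staying. As in Example 1, the remainder in state 3 tends to $1/(1-\theta)$. The remainder in state 1 therefore oscillates between $\frac29$ and $\frac14$ for $\theta=0$, and it tends to 1 for $\theta=\frac12$. Now $y_C$ exists and $y_A$ does not.

**5. Veinott's criterion for optimality.** The return $W_N$ allows the policy to depend on $N$, whereas Veinott's criterion compares fixed policies. We conclude by showing that no fixed policy can exceed the untaxed constant. In this section limits involving a given policy are taken state by state.

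A policy $\pi^*$ is *1-optimal* if $V_\beta(\pi^*)-U(\beta)\to0$ as $\beta\nearrow1$. It is *optimal* in the sense of [12] if

$$\liminf_{N\to\infty}N^{-1}\sum_{n=1}^N[V^n(\pi^*)-V^n(\pi)]\ge0\qquad\text{for all }\pi.$$

For stationary policies in finite problems Veinott proved that optimality implies 1-optimality, and he conjectured the converse. The equivalence in finite problems was established by Denardo and Miller [3] and Lippman [9]. Flynn [4] showed that it can fail with countably many states, and he gave sufficient conditions for it. The following complement to Theorem 2 is in the spirit of their work.

THEOREM 3. *Suppose the uniform limit $y_A$ exists.*

(a) *For every $\pi$, $\limsup_NN^{-1}\sum_{n=1}^N[V^n(\pi)-nx]\le y_A$.*

(b) *Every 1-optimal policy is optimal. If some policy is 1-optimal, then every optimal policy is 1-optimal.*

PROOF. Fix $\pi$ and $s$. Write $E_nu=[Q_n(\pi)u](s)$, $c_n=V^n(\pi)(s)-nx(s)$, and $u^\beta=u_0(\beta)$. By (20), $E_nx$ is nonincreasing. By (4),

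$$E_nr(f_{n+1})-E_nx\le E_nu^\beta-\beta E_{n+1}u^\beta+\frac\beta{1-\beta}(E_nx-E_{n+1}x).\tag{21}$$

Suppose first that $E_px=x(s)-\zeta$ for some $p$ and some $\zeta>0$. Summing (21) for fixed $\beta$ gives $c_n\le-n\zeta+n(1-\beta)\|u^\beta\|+O(1)$. Taking $\beta$ near 1, we see that $c_n\to-\infty$.

Otherwise $E_nx=x(s)$ for all $n$, and (21) becomes

$$c_{n+1}-c_n\le E_nu^\beta-\beta E_{n+1}u^\beta.\tag{22}$$

Letting $\beta\nearrow1$ shows that $c_n+E_ny_A$ is nonincreasing, and its initial value is $y_A(s)$. Hence in every case either $c_n\to-\infty$, or $c_n$ is bounded and (22) holds.

Part (a) is clear in the first alternative. In the second, multiply (22) by $\beta^{n-p}$ and sum over $n\ge p$. This gives

$$(1-\beta)\sum_{j\ge1}\beta^{j-1}c_{p+j}\le c_p+E_pu^\beta\le y_A(s)+\|u^\beta-y_A\|.$$

Since $c_n$ is bounded, the average of the left side over $p=1,\cdots,N$ differs from $N^{-1}\sum_{n=1}^Nc_n$ by $o(1)$. Letting $N\to\infty$ and then $\beta\nearrow1$ proves part (a).

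For part (b), note that

$$V_\beta(\pi)(s)-\frac{x(s)}{1-\beta}=(1-\beta)\sum_{n\ge1}\beta^{n-1}c_n .$$

If $\pi$ is 1-optimal, the right side tends to $y_A(s)$. Then $c_n$ does not tend to $-\infty$, so it is bounded. By the Hardy–Littlewood theorem [5], a bounded sequence whose Abel means converge has Cesàro means converging to the same limit. Thus $N^{-1}\sum_{n=1}^Nc_n\to y_A(s)$, and $\pi$ is optimal by part (a).

Conversely, suppose $\pi$ is optimal and some policy is 1-optimal. Comparison with that policy, together with part (a), shows that the Cesàro means of $c_n$ tend to $y_A(s)$. The Abel means then do so as well. Hence $\pi$ is 1-optimal, which completes the proof.

The proviso in part (b) is needed. In Example 1 the policy that always chooses $a=0$ is optimal, since from state 1 the total return of any other policy tends to $-\infty$. It is not 1-optimal, since its discounted return from that state is 0 and $y_A(1)=\frac14$.
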